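\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbf{Prob}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Id}{\mathbf{I}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{ERM with Arbitrary Mini-batching and Non-convex Losses:\\ Fifth-Root Dependence on the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a new method for training a regularized linear predictor when the losses are smooth and possibly non-convex, but their average is convex. For $n$ examples and condition number $\kappa$, dual-free SDCA needs $\tilde O(n+\kappa^2)$ loss evaluations, and accelerated methods need $\tilde O(n+n^{3/4}\kappa^{1/2})$. We show that $\tilde O(n+n^{9/10}\kappa^{1/5})$ evaluations suffice. The method works with an arbitrary mini-batching scheme, and its iteration complexity decreases linearly with the batch size, all the way to the full batch. The gain comes from using the values of the losses together with the fact that each loss is a function of one variable. Our bounds count loss evaluations and not arithmetic operations.
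\end{abstract}

\section{Introduction}

Many linear classifiers and regressors are trained by regularized empirical risk minimization (ERM). The input consists of nonzero examples $A_1,\dots,A_n\in\R^d$, losses $\phi_1,\dots,\phi_n:\R\to\R$ and a number $\lambda>0$, and the task is
\begin{equation}\label{eq:erm}
\min_{w\in\R^d}\left[P(w):=\frac1n\sum_{i=1}^n\phi_i(A_i^\top w)+\frac\lambda2\|w\|^2\right].
\end{equation}
We make two assumptions. First, the average loss $w\mapsto\frac1n\sum_i\phi_i(A_i^\top w)$ is convex, although the individual losses need not be. Second, there are constants $L_i>0$ such that
\begin{equation}\label{eq:smooth}
|\phi_i'(A_i^\top w)-\phi_i'(A_i^\top z)|\le L_i\|w-z\|\qquad\text{for all }w,z\in\R^d.
\end{equation}
Equivalently, $\phi_i'$ is $(L_i/\|A_i\|)$-Lipschitz. We write $w^*$ for the minimizer of $P$, and put $\kappa_i:=L_i\|A_i\|/\lambda$ and $\kappa:=\max_i\kappa_i$.

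A \emph{sampling}, or mini-batching scheme, is a random set $\hat S\subseteq\{1,\dots,n\}$ with $p_i:=\Prob(i\in\hat S)>0$. Let $N:=\max_i1/p_i$. In one \emph{iteration} a method draws an independent copy of $\hat S$ and, for each $i$ drawn, evaluates $\phi_i$ and $\phi_i'$ at one point, which may depend on $i$. The quantities $A_i,L_i,p_i,\lambda$ are known. The notation $\tilde O$ hides logarithmic factors, including the dependence on the accuracy.

\subsection{Background}

Shalev-Shwartz \cite{SS15} showed that a dual-free version of SDCA converges linearly even if only the average loss is convex. Csiba and Richt\'arik \cite[Theorem~1]{CR} extended this to every sampling. Their method, dfSDCA, needs $\tilde O(T_{\rm df})$ iterations, where
\begin{equation}\label{eq:df}
T_{\rm df}:=\max_i\left(\frac1{p_i}+\frac{L_i^2v_i}{\lambda^2p_in}\right)
\end{equation}
and $v_1,\dots,v_n$ are any numbers satisfying
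\begin{equation}\label{eq:eso}
\E\Big\|\sum_{i\in\hat S}A_ih_i\Big\|^2\le\sum_{i=1}^np_iv_ih_i^2\qquad\text{for all }h\in\R^n.
\end{equation}
If one example is drawn uniformly, then $T_{\rm df}=n+\kappa^2$.

Acceleration lowers this to $\tilde O(n+n^{3/4}\sqrt\kappa)$ \cite{SS16}. The best bound we know of is that of Katyusha~X \cite{KX}, which takes
\begin{equation}\label{eq:kx}
\tilde O\left(\frac{n+n^{3/4}\sqrt\kappa+\sqrt{n\tau\kappa}}{\tau}\right)
\end{equation}
iterations with batches of size $\tau$. Zhou and Gu \cite{ZG} proved that the term $n^{3/4}\sqrt\kappa$ is optimal for linear-span methods on general finite sums under average smoothness. The summands in their construction depend on many variables, so that lower bound does not apply to \eqref{eq:erm}.

For \emph{convex} summands that each depend on few variables, Dong et al.\ \cite{DJLPY} obtain a nearly linear number of evaluations, with no dependence on the condition number. Their method separates points from the epigraph of each summand, and so it requires every summand to be convex.

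\subsection{Contributions}

We prove (Theorem~\ref{thm:main}) that for every sampling, problem \eqref{eq:erm} can be solved in
\[
\tilde O\left(N+\sqrt N\Big(\frac1{n^2}\sum_{i=1}^n\frac{\kappa_i^2}{p_i^5}\Big)^{1/10}\right)
\]
iterations. This is always $\tilde O(N^{9/10}T_{\rm df}^{1/10})$ (Corollary~\ref{cor:df}). For uniform sampling of one example the comparison is as follows, with logarithms omitted.
\begin{center}
\begin{tabular}{|l|l|l|}\hline
Method & Iterations & At $\kappa=n$\\\hline
dfSDCA \cite{SS15,CR} & $n+\kappa^2$ & $n^2$\\
Accelerated methods \cite{SS16,KX} & $n+n^{3/4}\kappa^{1/2}$ & $n^{5/4}$\\
This paper & $n+n^{9/10}\kappa^{1/5}$ & $n^{11/10}$\\\hline
\end{tabular}
\end{center}
Thus the number of passes falls from $1+(\kappa^2/n)^{1/4}$ to $1+(\kappa^2/n)^{1/10}$. Our bound also gives a \emph{linear speedup for all batch sizes}, whereas \eqref{eq:kx} does so for $\tau\le\sqrt n$. Importance sampling replaces $\kappa$ by the power mean of order $1/3$ of the $\kappa_i$ (Section~\ref{sec:sampling}).

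The result has three limitations. It concerns scalar losses, while \cite{CR} also allows losses of several variables. It uses values of the losses, which the usual incremental oracle provides \cite{ZG} but dfSDCA does not need. Finally, the work between evaluations is far heavier than in dfSDCA, and we claim no improvement in running time. We do not know whether the exponent $1/5$ is optimal.

The main new step is to average the objective along rays in two ways. One average has a gradient that can be computed exactly, the other can be learned very accurately, and their curvatures agree up to a constant factor. We combine this with several known ideas:
\begin{itemize}
\item random quadrature of an interpolation residual, due to Bakhvalov \cite{Bak};
\item gradient steps under relative smoothness \cite{BBT,LFN}, inside an accelerated proximal point method \cite{FGKS,LMH};
\item the reuse of one random sample in many accurately solved subproblems, due to Jin et al.\ \cite{JKSW}, which we implement by randomly shifted rounding as in \cite{SZ};
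\item the replacement of the mirror step of an accelerated method by a center of a localization set. This follows recent work on mismatched geometries \cite{MBGM,Log}. Our center is a Gaussian centroid.
\end{itemize}

\section{Algorithm}

The method runs in stages, each of which aims to remove a constant fraction of the error. We first define the objects used in a stage.

\paragraph{Parameters.} Let $a_i:=A_i/\|A_i\|$, $\Lambda:=1+\kappa$, and
\begin{gather*}
V:=\frac1{n^2}\sum_{i=1}^n\frac{\kappa_i^2}{(Np_i)^5},\qquad K:=\big\lceil(1+V)^{1/10}\big\rceil,\qquad q_i:=K\lceil Np_i\rceil,\\
c_i:=\frac{\kappa_i}{nq_i^{5/2}},\qquad Q:=\sum_{i=1}^nc_i^2a_ia_i^\top.
\end{gather*}
Then
\begin{equation}\label{eq:trace}
\tr Q\le V/K^5\le K^5.
\end{equation}
Let $C_1,C_2$ be large absolute constants, fixed in Section~\ref{sec:proofs}. Let $R$ be the least power of two with $R\ge(2ndN\Lambda)^{C_2}$, and put
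\[
\ell:=\log R,\quad \gamma:=C_1\ell^2K^2,\quad M:=\gamma(\Id+K^{-4}Q),\quad \sigma^2:=\frac K{8\gamma\ell},\quad J:=\lceil5\sigma^{-2}\rceil+7K.
\]
Logarithms are natural, and $\|x\|_M^2:=x^\top Mx$.

\paragraph{The residual problem.} Given a point $w$ and a guess $\Delta>0$ of its error, define
\[
\Pi(x):=\frac{P(w+\sqrt{\Delta/\lambda}\,x)-P(w)}\Delta=g^\top x+D(x)+\frac12\|x\|^2,\qquad D(x):=\frac1n\sum_{i=1}^nD_i(a_i^\top x).
\]
Here $g=\nabla P(w)/\sqrt{\lambda\Delta}$ and, with $\beta_i:=\|A_i\|\sqrt{\Delta/\lambda}$,
\[
D_i(t):=\frac{\phi_i(A_i^\top w+\beta_it)-\phi_i(A_i^\top w)-\beta_it\,\phi_i'(A_i^\top w)}\Delta.
\]
The function $D$ is convex, $D_i(0)=D_i'(0)=0$, and $D_i'$ is $\kappa_i$-Lipschitz. Hence $\Pi$ is $1$-strongly convex and $\Lambda$-smooth.

\paragraph{Two averages.} Let $b_0$ be the probability density proportional to $(s-\frac12)^4(1-s)^4$ on $[\frac12,1]$ and zero elsewhere. Where $b_0(s)\ge1/(3\Lambda)$, let $\rho_0(s)$ be $b_0(s)$ rounded down to an integer power of two. Elsewhere let $\rho_0(s)=0$. Then $\rho_0\le b_0\le2\rho_0+1/(3\Lambda)$, so $\frac13\le\int\rho_0\le1$. Put $\rho:=\rho_0/\int\rho_0$ and $b:=b_0/\int\rho_0$.

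The function $\rho$ is a piecewise constant probability density with $O(\ell)$ pieces. The function $b$ belongs to $C^3(\R)$, and it and its first three derivatives are bounded by an absolute constant. Moreover,
\begin{equation}\label{eq:weights}
\rho\le b\le2\rho+1/\Lambda.
\end{equation}
The two averages are
\[
F(x):=\int_{1/2}^1\rho(s)\frac{\Pi(sx)}s\,ds,\qquad G(x):=\int_{1/2}^1b(s)\frac{D(sx)}s\,ds.
\]
Both are convex, and $F$ is $\Lambda$-smooth.

We have $\nabla F(x)=\int\rho(s)\nabla\Pi(sx)\,ds$, and on a piece $[s_1,s_2]$ of $\rho$,
\begin{equation}\label{eq:exact}
\int_{s_1}^{s_2}D_i'(st)\,ds=\frac{D_i(s_2t)-D_i(s_1t)}t
\end{equation}
(the integral is zero if $t=0$). So \emph{$\nabla F(x)$ can be computed exactly} from $O(\ell)$ values of each loss.

\paragraph{A random model.} A change of variables gives $G(x)=\frac1n\sum_iG_i(a_i^\top x)$, where $G_i(0)=0$ and
\[
G_i(t)=\int_\R b(\zeta/t)\,D_i(\zeta)\,\frac{d\zeta}{|\zeta|}\qquad(t\ne0).
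\]
Split $\{R^{-5}\le|\zeta|\le R\}$ into the dyadic intervals $\pm[2^j,2^{j+1}]$, and split each of these into $q_i$ equal \emph{cells}. Let $\hat D_i$ be the piecewise linear interpolant of $D_i$ at the endpoints of the cells. In each cell $I$ draw a uniform point $\zeta_I$, independently across cells and examples. Set $\tilde G_i(0):=0$ and, for $t\ne0$,
\begin{equation}\label{eq:model}
\tilde G_i(t):=\int_{R^{-5}\le|\zeta|\le R}b(\zeta/t)\,\hat D_i(\zeta)\,\frac{d\zeta}{|\zeta|}+\sum_I|I|\,b(\zeta_I/t)\,\frac{D_i(\zeta_I)-\hat D_i(\zeta_I)}{|\zeta_I|}.
\end{equation}
This function vanishes near zero and belongs to $C^3(\R)$. It is completely known after $O(q_i\ell)$ evaluations of $\phi_i$. Finally, put
\[
\tilde G(x):=\frac1n\sum_{i=1}^n\tilde G_i(a_i^\top x),\qquad\tilde\Psi(x):=\tilde G(x)+\|x\|_M^2,\qquad\Phi_y(x):=F(x)+\frac12\|x-y\|_M^2.
\]

\begin{algorithm}[ht]
\caption{Ray averaging with arbitrary sampling}\label{alg:main}
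\begin{algorithmic}
\State \textbf{Input:} sampling $\hat S$, starting point $w=w^{(0)}$
\For{each stage}
\State Compute $P(w)$ and $\nabla P(w)$; stop if $\nabla P(w)=0$
\For{$j=0,1,\dots,\lceil8\log\Lambda\rceil$}
\State $w_j\gets\textsc{Improve}\big(w,\ (7/8)^j\|\nabla P(w)\|^2/(2\lambda)\big)$
\EndFor
\State Replace $w$ by the point $w_j$ with the least value of $P$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Improve}$(w,\Delta)$}\label{alg:improve}
\begin{algorithmic}
\State Build the model \eqref{eq:model}; set $x\gets0$, $\mathcal C\gets\R^d$, $\pi\gets\mathcal N(0,\sigma^2\Id)$
\For{$k=1,\dots,J$}
\State $z\gets$ the mean of $\pi$ conditioned on $\mathcal C$
\State $y\gets(1-1/K)x+z/K$, \quad $u\gets0$
\For{$\lceil50\ell\rceil$ steps}\Comment{inner loop}
\State $u\gets$ a minimizer of $\tilde\Psi(v)+\big(\nabla\Phi_y(u)-\nabla\tilde\Psi(u)\big)^\top v$ over $\|v\|\le R$
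\EndFor
\State Draw $U_k$ uniformly from $[0,1]^d$
\State $x^+\gets$ the point of $R^{-2}(\mathbb Z^d+U_k)$ nearest to $u$
\If{$\Pi(x^+/2)\le-1/8$} \Return $w+\sqrt{\Delta/\lambda}\,x^+/2$\EndIf
\State $h\gets\nabla F(x^+)$
\If{$h^\top(x-x^+)\ge1/(4K)$}
\State $x\gets x^+$\Comment{descent step}
\Else
\State $\mathcal C\gets\mathcal C\cap\{v:h^\top(v-z)\le0\}$\Comment{cut}
\EndIf
\EndFor
\State \Return $w$
\end{algorithmic}
\end{algorithm}

\paragraph{Use of the sampling.} The method is stated in Algorithms~\ref{alg:main} and~\ref{alg:improve}. It obtains its evaluations in \emph{epochs} of $\lceil8N\ell\rceil$ iterations. Before an epoch it lists at most $\lceil Np_i\rceil$ points for each loss $\phi_i$, and whenever $i$ is drawn it evaluates the next point on that list. If a list is unfinished at the end of an epoch, the stage is abandoned and $w$ is left unchanged. Building the model takes $O(K\ell)$ epochs, a gradient of $F$ takes $O(\ell)$ epochs, and a value of $\Pi$ takes one.

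Here is an informal account of the exponent when all $p_i$ are equal. The inner loop minimizes $\Phi_y$ with the model as a preconditioner. After about $K$ epochs, each second derivative $G_i''$ is known to within $\kappa K^{-5/2}$. The errors are independent, so averaging them gains a factor $n^{-1/2}$. An outer loop of about $K$ steps tolerates a curvature error of $K^{5/2}$, of which $K^2$ is due to acceleration and $K^{1/2}$ to the cuts. Balancing gives $K^5=\kappa/\sqrt n$.

\section{Main Results}

Let $w^{(T)}$ be the point $w$ held by Algorithm~\ref{alg:main} after $T$ iterations.

\subsection{Non-convex loss functions}

\begin{theorem}\label{thm:main}
Suppose that the average loss is convex and that \eqref{eq:smooth} holds. Let $\hat S$ be any sampling, and define $\theta$ by
\begin{equation}\label{eq:theta}
\frac1\theta=C_0\left(N+\sqrt N\Big(\frac1{n^2}\sum_{i=1}^n\frac{\kappa_i^2}{p_i^5}\Big)^{1/10}\right)\log^7(2ndN\Lambda),
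\end{equation}
where $C_0$ is a sufficiently large absolute constant. Then for all $T\ge0$,
\[
\E\big[P(w^{(T)})-P(w^*)\big]\le2e^{-\theta T}\big(P(w^{(0)})-P(w^*)\big).
\]
In particular,
\[
T\ge\frac1\theta\log\left(\frac{2(P(w^{(0)})-P(w^*))}\epsilon\right)\quad\Rightarrow\quad\E\big[P(w^{(T)})-P(w^*)\big]\le\epsilon.
\]
\end{theorem}

The sampling enters the rate only through the probabilities $p_i$. The parameters $v_i$ of \eqref{eq:eso}, which can grow in proportion to the batch size, do not appear.

\subsection{Comparison with dfSDCA}

\begin{corollary}\label{cor:df}
For every sampling and all $v_1,\dots,v_n$ satisfying \eqref{eq:eso},
\[
\frac1\theta\le2C_0\,N^{9/10}\,T_{\rm df}^{1/10}\,\log^7(2ndN\Lambda).
\]
\end{corollary}

The number $N\le T_{\rm df}$ is the expected waiting time for the rarest example. Measured in units of $N$, and up to logarithms, our complexity is therefore at most the tenth root of that in \cite[Theorem~1]{CR}.

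\section{Choosing the Sampling}\label{sec:sampling}

Write $\kappa_{[r]}:=(\frac1n\sum_i\kappa_i^r)^{1/r}$, so that $\kappa_{[1/3]}\le\kappa_{[2]}\le\kappa$.

\paragraph{Uniform mini-batches.} If $p_i=\tau/n$ for all $i$, then Theorem~\ref{thm:main} gives
\[
\tilde O\left(\frac{n+n^{9/10}\kappa_{[2]}^{1/5}}\tau\right)
\]
iterations for every $1\le\tau\le n$. This covers uniformly random sets of size $\tau$. It also covers the chunking scheme of \cite{CR}, with $\tau$ the expected batch size.

\paragraph{Importance sampling.} Draw a single example with probabilities
\[
p_i=\frac1{2n}+\frac{\kappa_i^{1/3}}{2\sum_j\kappa_j^{1/3}}.
\]
Then $N\le2n$ and $\sum_i\kappa_i^2/p_i^5\le32(\sum_i\kappa_i^{1/3})^6$, so the complexity is
\[
\tilde O\big(n+n^{9/10}\kappa_{[1/3]}^{1/5}\big).
\]
Every sampling of a single example has $N\ge n$ and, by H\"older's inequality, $\sum_i\kappa_i^2/p_i^5\ge(\sum_i\kappa_i^{1/3})^6$. Among such samplings, this choice therefore minimizes \eqref{eq:theta} up to a constant factor. By comparison, importance sampling in Katyusha~X gives $\tilde O(n+n^{3/4}\kappa_{[2]}^{1/2})$ \cite{KX}.

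\section{Proofs}\label{sec:proofs}

The letter $C$ denotes absolute constants that do not depend on $C_1$ or $C_2$. We fix $C_1\ge1$ in the proof of Lemma~\ref{lem:model}. We then take $C_2$ so large that $\ell\ge2$ and that $R$ exceeds finitely many fixed polynomials in $n,d,N,\Lambda,\ell$, whose coefficients depend only on $C_1$. This is possible because $R$ is exponential in $C_2$ while $\ell$ is linear in it. The quantities $K,q_i,J$ and $\|M\|$ are bounded by such polynomials, and we compare them with $R$ without further comment.

We use three standard facts. Here $\mathrm{Cov}(\delta)$ denotes a covering number at radius $\delta$.
\begin{itemize}
\item \emph{Gr\"unbaum's inequality} \cite[Lemma~5.12]{LV}. Under a log-concave density, every halfspace containing the mean has probability at least $1/e$.
\item \emph{Dudley's inequality} (\cite[Theorem~8.1.6]{Ver}, integrated). Suppose a separable process $(X_s)$ has increments of sub-Gaussian norm at most $\mathsf d(s,s')$, for a pseudometric $\mathsf d$. Then for $p\ge1$,
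\[
\Big\|\sup_{s,s'}|X_s-X_{s'}|\Big\|_{L^p}\le C\Big(\int_0^\infty\sqrt{\log\mathrm{Cov}(\delta)}\,d\delta+\sqrt p\,\sup_{s,s'}\mathsf d(s,s')\Big).
\]
\item \emph{The dual Sudakov inequality} \cite[Section~3.3]{LT}. The covering numbers of the Euclidean unit ball in a seminorm $|\cdot|$ satisfy $\delta\sqrt{\log\mathrm{Cov}(\delta)}\le C\,\E|\mathsf g|$, where $\mathsf g$ is a standard Gaussian vector.
\end{itemize}

\subsection{The two averages}

Let $\Psi(x):=G(x)+\|x\|_M^2$. For a differentiable function $f$, write $B_f(x,u):=f(x)-f(u)-\nabla f(u)^\top(x-u)$.

\begin{lemma}\label{lem:avg}
For all $x,u,y\in\R^d$,
\begin{gather}
2\Pi(x/2)\le F(x)\le\Pi(x),\label{eq:sandwich}\\
B_{\Phi_y}(x,u)\le B_\Psi(x,u)\le3B_{\Phi_y}(x,u).\label{eq:relative}
\end{gather}
\end{lemma}

\begin{proof}
Since $\Pi$ is convex and $\Pi(0)=0$, the ratio $\Pi(sx)/s$ is nondecreasing in $s>0$. This gives \eqref{eq:sandwich}.

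For \eqref{eq:relative} we show that $\Psi-\Phi_y$ and $3\Phi_y-\Psi$ are convex. Let $\bar s:=\int s\rho(s)\,ds\le1$. Up to affine terms, and with integrals over $[\frac12,1]$,
\begin{align*}
\Psi-\Phi_y&=\int(b-\rho)\frac{D(sx)}s\,ds+\frac12\big(\|x\|_M^2-\bar s\|x\|^2\big),\\
3\Phi_y-\Psi&=\int\Big(3\rho-b+\frac1\Lambda\Big)\frac{D(sx)}s\,ds+\Big[\frac12\|x\|_M^2-\frac1\Lambda\int\frac{D(sx)}s\,ds\Big]+\frac{3\bar s}2\|x\|^2.
\end{align*}
The first integral in each line is convex by \eqref{eq:weights}. The remaining terms are convex because $M\succeq\Id$ and the function subtracted in the square brackets is $1$-smooth.
\end{proof}

\subsection{Accuracy of the model}

Let $Z_i:=\tilde G_i-\E\tilde G_i$. These random functions are independent and have mean zero.

\begin{lemma}\label{lem:quad}
The random variable $\xi:=\max_i\sup_t|Z_i''(t)|/(nc_i)$ satisfies $\|\xi\|_{L^\ell}\le C\sqrt\ell$. Moreover,
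\begin{equation}\label{eq:bias}
|(G_i-\E\tilde G_i)'(t)|\le C\kappa_iR^{-5}\qquad\text{for }|t|\le R.
\end{equation}
\end{lemma}

\begin{proof}
Let $X_I(t)$ be the term of cell $I$ in \eqref{eq:model}, so that $Z_i=\sum_I(X_I-\E X_I)$. Fix $t\ne0$. Only cells that meet the open interval between $t/2$ and $t$ contribute to $Z_i$ and its first three derivatives at $t$. There are at most $2q_i$ such cells, each of length at most $|t|/q_i$. On each of them,
\[
|D_i-\hat D_i|\le\kappa_i|I|^2/8\le\kappa_it^2/q_i^2.
\]
For $k\le3$ we have $|\partial_t^kb(\zeta/t)|\le C|t|^{-k}$, and this derivative vanishes unless $|\zeta|\ge|t|/2$. Therefore
\[
|X_I^{(k)}(t)|\le C\kappa_iq_i^{-3}|t|^{2-k}\qquad(k\le3).
\]

Take $k=2$. By Hoeffding's inequality, $Z_i''(t)$ has sub-Gaussian norm at most $C\kappa_iq_i^{-5/2}=Cnc_i$. Taking $k=3$ gives the deterministic bound $|Z_i'''(t)|\le C\kappa_iq_i^{-2}/|t|$. The function $Z_i$ vanishes outside $R^{-5}\le|t|\le2R$. Cover this range by the $O(q_i\ell)$ grid points $\pm R^{-5}(1+1/q_i)^j$. Between neighboring grid points, $Z_i''$ changes by at most $C\kappa_iq_i^{-3}\le Cnc_i$. Hence $\xi$ is at most $C$ plus the maximum of at most $R=e^\ell$ variables of sub-Gaussian norm at most $C$. Each of these has $L^\ell$ norm at most $C\sqrt\ell$, so their maximum has $L^\ell$ norm at most $eC\sqrt\ell$.

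For $|t|\le R$, taking expectations in \eqref{eq:model} gives
\[
G_i(t)-\E\tilde G_i(t)=\int_{|\zeta|<R^{-5}}b(\zeta/t)\,D_i(\zeta)\,\frac{d\zeta}{|\zeta|}.
\]
This vanishes for $|t|\ge2R^{-5}$. Since $|D_i(\zeta)|\le\kappa_i\zeta^2/2$, its derivative is at most $C|t|^{-1}\int_{|\zeta|\le|t|}\kappa_i|\zeta|\,d\zeta\le C\kappa_i|t|$ in absolute value. This proves \eqref{eq:bias}.
\end{proof}

The next lemma controls the error $E:=\tilde G-G$ around a point chosen independently of the model.

\begin{lemma}\label{lem:model}
Fix $x^\circ$ with $\|x^\circ\|\le R$. With probability at least $1-12\ell/R$,
\begin{equation}\label{eq:good}
\|\nabla E(x)-\nabla E(x^\circ)\|_{M^{-1}}\le\tfrac14\|x-x^\circ\|_M+R^{-4}\qquad\text{whenever }\|x\|\le R.
\end{equation}
\end{lemma}

\begin{proof}
Let $Z(x):=\frac1n\sum_iZ_i(a_i^\top x)$ and $\mathcal B:=\{v:\|v\|_M\le1\}$. Fix $r>0$ and put
\[
\psi_i(t):=\frac{Z_i'(a_i^\top x^\circ+rt)-Z_i'(a_i^\top x^\circ)}{nr}.
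\]
The functions $\psi_i$ are independent and have mean zero. Each $\psi_i$ is $\xi c_i$-Lipschitz and vanishes at $0$. We first bound
\[
Y_r:=\frac1r\sup_{v\in\mathcal B}\|\nabla Z(x^\circ+rv)-\nabla Z(x^\circ)\|_{M^{-1}}=\sup_{u,v\in\mathcal B}\sum_i\psi_i(a_i^\top v)\,a_i^\top u.
\]
Let $Y_r'$ be the same supremum with the $i$th term multiplied by an independent random sign. By symmetrization, $\|Y_r\|_{L^\ell}\le2\|Y_r'\|_{L^\ell}$.

Define the seminorm $|v|_A:=\sqrt\gamma\max_i|a_i^\top v|$, which satisfies $|v|_A\le\|v\|_M$. For $u\in\mathcal B$ we have $\sum_ic_i^2(a_i^\top u)^2=u^\top Qu\le K^4/\gamma$. Also,
\[
\big|\psi_i(a_i^\top v)\,a_i^\top u-\psi_i(a_i^\top v')\,a_i^\top u'\big|\le\xi c_i\Big(|a_i^\top(v-v')|\,|a_i^\top u|+|a_i^\top v'|\,|a_i^\top(u-u')|\Big).
\]
Take the Euclidean norm over $i$. It follows that, conditionally on the model, the signed process has increments of sub-Gaussian norm at most
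\[
C\,\frac{\xi K^2}\gamma\big(|u-u'|_A+|v-v'|_A\big).
\]
It vanishes at $u=v=0$.

We have $\E|M^{-1/2}\mathsf g|_A\le\sqrt{2\log2n}$. By the dual Sudakov inequality and the volume bound $(1+2/\delta)^d$, the covering numbers of $\mathcal B$ in $|\cdot|_A$ satisfy
\[
\log\mathrm{Cov}(\delta)\le\min\{C\ell/\delta^2,\ 2d/\delta\},
\]
and $\mathrm{Cov}(\delta)=1$ for $\delta\ge1$. Splitting the integral at $\delta=1/d$ gives $\int_0^\infty\sqrt{\log\mathrm{Cov}(\delta)}\,d\delta\le C\ell^{3/2}$. The same bound, with a larger $C$, holds for $\mathcal B\times\mathcal B$. Apply Dudley's inequality conditionally on the model, and then Lemma~\ref{lem:quad}:
\[
\|Y_r\|_{L^\ell}\le C\ell^{3/2}\,\frac{K^2}\gamma\,\|\xi\|_{L^\ell}\le\frac{C\ell^2K^2}\gamma=\frac C{C_1}.
\]
Choose $C_1$ so that the right side is at most $1/(8e)$. Markov's inequality then gives $\Prob(Y_r>1/8)\le e^{-\ell}=1/R$.

There are at most $12\ell$ powers of two in $[R^{-5},R^2]$. With the stated probability, $Y_r\le1/8$ for all of them. If $\|x\|\le R$, then $\|x-x^\circ\|_M\le R^2$, so one of these powers satisfies
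\[
\|x-x^\circ\|_M\le r\le2\|x-x^\circ\|_M+R^{-5}.
\]
Hence $\|\nabla Z(x)-\nabla Z(x^\circ)\|_{M^{-1}}\le\frac14\|x-x^\circ\|_M+R^{-5}$. By \eqref{eq:bias}, replacing $Z$ by $E$ adds at most $C\kappa R^{-5}$. This proves \eqref{eq:good}.
\end{proof}

\subsection{The inner loop}

The function $\tilde\Psi$ need not be convex. The following argument uses only the first-order optimality condition of each step.

\begin{lemma}\label{lem:inner}
Let $x^\circ$ be the minimizer of $\Phi_y$. If $\|x^\circ\|\le R$ and \eqref{eq:good} holds, then the inner loop ends with $\|u-x^\circ\|\le7R^{-4}$.
\end{lemma}

\begin{proof}
Write $\Phi=\Phi_y$ and $W(u):=B_\Psi(x^\circ,u)$. Since $G$ is convex, $W(u)\ge\|u-x^\circ\|_M^2$. Consider a step from $u$ to $u^+$, and put $r:=\|u-x^\circ\|_M$ and $r_+:=\|u^+-x^\circ\|_M$. As $\tilde\Psi=\Psi+E$ and $x^\circ$ is feasible,
\[
0\le\big([\nabla\Psi(u^+)-\nabla\Psi(u)]+\nabla\Phi(u)+[\nabla E(u^+)-\nabla E(u)]\big)^\top(x^\circ-u^+).
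\]
The first of the three terms equals $W(u)-W(u^+)-B_\Psi(u^+,u)$. The second equals
\[
\Phi(x^\circ)-\Phi(u^+)-B_\Phi(x^\circ,u)+B_\Phi(u^+,u)\overset{\eqref{eq:relative}}\le-\tfrac12r_+^2-\tfrac13W(u)+B_\Psi(u^+,u),
\]
where we also used that $\Phi$ is $1$-strongly convex in $\|\cdot\|_M$. By \eqref{eq:good}, applied at $u$ and at $u^+$, the third term is at most $(\frac14r_++\frac14r+2R^{-4})r_+$. Adding these,
\begin{align*}
W(u^+)&\le\tfrac23W(u)-\tfrac14r_+^2+\big(\tfrac14r+2R^{-4}\big)r_+\\
&\le\tfrac23W(u)+\big(\tfrac14r+2R^{-4}\big)^2\le\tfrac45W(u)+8R^{-8}.
\end{align*}
Initially, \eqref{eq:relative} gives $W(0)\le\frac32(\Lambda+\|M\|)R^2\le R^3$. Since $(4/5)^{50\ell}\le R^{-11}$, the loop ends with $\|u-x^\circ\|^2\le W(u)\le41R^{-8}$.
\end{proof}

\subsection{The outer loop}

Call the guess $\Delta$ \emph{correct} if $\frac78\Delta\le P(w)-P(w^*)\le\Delta$. Say that \textsc{Improve} \emph{succeeds} if it returns from inside its loop. In that case it lowers $P$ by at least $\Delta/8$.

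The \emph{ideal run} of \textsc{Improve} uses the same shifts $U_k$, but replaces the output of the inner loop at step $k$ by the exact minimizer $x_k^\circ$ of $\Phi_y$. The ideal run does not depend on the model.

\begin{lemma}\label{lem:outer}
If $\Delta$ is correct, then for all shifts the ideal run succeeds, and every point $x_k^\circ$ in it satisfies $\|x_k^\circ\|\le R$.
\end{lemma}

\begin{proof}
Let $x^*$ minimize $\Pi$. Then $-1\le\Pi(x^*)\le-7/8$, and $\|x^*\|^2\le2$ by strong convexity.

\emph{Descent steps.} At a step that does not return, \eqref{eq:sandwich} gives $F(x^+)>-1/4$. It also gives $F(x^*)\le-7/8$, so by convexity
\begin{equation}\label{eq:gap}
h^\top(x^+-x^*)\ge5/8.
\end{equation}
In particular $h\ne0$. Again by convexity, a descent step lowers $F(x)$ by at least $1/(4K)$. As $F(0)=0$ and $F(x)>-1/4$ throughout, there are fewer than $K$ descent steps.

\emph{Boundedness.} Each cut passes through the mean of a log-concave density. By Gr\"unbaum's inequality, after $m$ cuts
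\begin{equation}\label{eq:mass}
e^{-m}\le\pi(\mathcal C)\le(1-1/e)^m\le e^{-2m/5}.
\end{equation}
For every vector $v$, Jensen's inequality gives $e^{v^\top z}\le e^{\sigma^2\|v\|^2/2}/\pi(\mathcal C)$. Taking $v=z/\sigma^2$ yields $\|z\|^2\le2\sigma^2J\le12$, where we used $\sigma^{-2}\ge8K$.

By \eqref{eq:sandwich} and strong convexity, $F(v)\ge\|v/2-x^*\|^2-2$ for all $v$. Since $F(x)\le0$, we get $\|x\|\le6$, and hence $\|y\|\le6$. Then $F(x_k^\circ)\le\Phi_y(0)\le18\|M\|$, and the same lower bound on $F$ gives $\|x_k^\circ\|\le R$.

\emph{Every cut leaves a margin around $x^*$.} Let $\eta:=\nabla\Phi_y(x^+)=h+M(x^+-y)$. Rounding moves $x_k^\circ$ by at most $\sqrt dR^{-2}$, so
\[
\|\eta\|_{M^{-1}}^2\le(\Lambda+\|M\|)^2dR^{-4}\le\frac1{2K}.
\]
It follows that
\[
h^\top(y-x^+)=h^\top M^{-1}(h-\eta)\ge\frac12\|h\|_{M^{-1}}^2-\frac1{4K}.
\]
By the definition of $y$,
\[
\frac1K(z-x^*)=(y-x^+)+\Big(1-\frac1K\Big)(x^+-x)+\frac1K(x^+-x^*).
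\]
At a cut we have $h^\top(x^+-x)>-1/(4K)$. Together with \eqref{eq:gap}, this gives
\begin{equation}\label{eq:margin}
h^\top(z-x^*)\ge\frac K2\|h\|_{M^{-1}}^2-\frac14-\frac14+\frac58\ge\frac{\sqrt K}2\|h\|_{M^{-1}}.
\end{equation}

\emph{The number of cuts.} Let $\nu$ be the Gaussian distribution with mean $x^*$ and covariance $\sigma^2\gamma M^{-1}=\sigma^2(\Id+K^{-4}Q)^{-1}$. Under $\nu$, the variable $h^\top(v-x^*)$ is centered with variance $\sigma^2\gamma\|h\|_{M^{-1}}^2$. By \eqref{eq:margin}, a cut removes $\nu$-mass at most $\exp(-K/(8\sigma^2\gamma))=1/R$. Hence $\nu(\mathcal C)\ge1-J/R\ge1/2$ at all times.

The relative entropy of $\nu$ with respect to $\pi$ is
\[
\mathrm{KL}(\nu\|\pi)=\frac12\Big[\frac{\|x^*\|^2}{\sigma^2}+\tr(\Id+K^{-4}Q)^{-1}-d+\log\det(\Id+K^{-4}Q)\Big]\overset{\eqref{eq:trace}}\le\sigma^{-2}+\frac K2.
\]
On the other hand, the data processing inequality for the event $\mathcal C$ gives, after $m$ cuts,
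\[
\mathrm{KL}(\nu\|\pi)\ge\nu(\mathcal C)\log\frac1{\pi(\mathcal C)}-\log2\overset{\eqref{eq:mass}}\ge\frac m5-\log2.
\]
Thus $m\le5\sigma^{-2}+6K$. Adding the descent steps, fewer than $5\sigma^{-2}+7K\le J$ steps fail to return. So the ideal run succeeds.
\end{proof}

The actual run uses the same model at every step, and its iterates could therefore depend on the model. The rounding prevents this with high probability.

\begin{lemma}\label{lem:improve}
Suppose that $\Delta$ is correct and that every requested evaluation is supplied. Then \textsc{Improve} succeeds with probability at least $3/4$.
\end{lemma}

\begin{proof}
The point $x_k^\circ$ of the ideal run is a function of $U_1,\dots,U_{k-1}$. It is therefore independent of both the model and $U_k$, and $\|x_k^\circ\|\le R$ by Lemma~\ref{lem:outer}. By Lemma~\ref{lem:model}, inequality \eqref{eq:good} fails at $x_k^\circ$ with probability at most $12\ell/R$. The probability that some coordinate of $x_k^\circ$ lies within $7R^{-4}$ of a rounding threshold is at most $14dR^{-2}$. The probability that either event occurs at some step of the ideal run is at most
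\[
J\big(12\ell/R+14dR^{-2}\big)\le1/4.
\]

Suppose neither event occurs, and that the two runs agree before step $k$. They then use the same $y$ at step $k$. By Lemma~\ref{lem:inner}, the actual inner loop ends within $7R^{-4}$ of $x_k^\circ$, so both runs round to the same $x^+$. By induction the runs agree throughout, and Lemma~\ref{lem:outer} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

A call to \textsc{Improve} builds one model and computes $O(J\ell)$ gradients of $F$, where $J=O(K\ell^3)$. By \eqref{eq:exact} and \eqref{eq:model}, it uses $O(K\ell^5)$ epochs. A stage makes $O(\ell)$ calls. It therefore uses $O(K\ell^6)$ epochs, and its number of iterations is at most a deterministic $T_0=O(NK\ell^7)$.

The number of times that $i$ is drawn in an epoch is binomial, with mean at least $8\ell Np_i\ge8\ell$. Half of this mean is at least $\lceil Np_i\rceil$. By Chernoff's bound, the list of example $i$ is left unfinished with probability at most $e^{-\ell}=1/R$. So a stage is abandoned with probability at most $O(nK\ell^6)/R\le1/4$.

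Since $P$ is $\lambda$-strongly convex and $\lambda\Lambda$-smooth,
\[
\frac{\|\nabla P(w)\|^2}{2\lambda\Lambda}\le P(w)-P(w^*)\le\frac{\|\nabla P(w)\|^2}{2\lambda}.
\]
As $\log(8/7)>1/8$, one of the guesses in Algorithm~\ref{alg:main} is correct. By Lemma~\ref{lem:improve}, conditionally on the past, a stage multiplies the error by at most $7/8$ with probability at least $1/2$. No stage increases the error. Each stage thus multiplies the expected error by at most $15/16$.

At least $\lfloor T/T_0\rfloor$ stages end within $T$ iterations, unless the method has already stopped at $w^*$. Since the error never increases,
\[
\E\big[P(w^{(T)})-P(w^*)\big]\le\Big(\frac{15}{16}\Big)^{\lfloor T/T_0\rfloor}\big(P(w^{(0)})-P(w^*)\big)\le2e^{-T/(16T_0)}\big(P(w^{(0)})-P(w^*)\big).
\]
Finally, $\ell=O(\log(2ndN\Lambda))$ and
\[
NK\le2N+NV^{1/10}=2N+\sqrt N\Big(\frac1{n^2}\sum_{i=1}^n\frac{\kappa_i^2}{p_i^5}\Big)^{1/10}.
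\]
Hence $16T_0\le1/\theta$ when $C_0$ is large enough.\qed

\subsection{Proof of Corollary~\ref{cor:df}}

Taking $h$ to be the $i$th coordinate vector in \eqref{eq:eso} gives $v_i\ge\|A_i\|^2$. By \eqref{eq:df}, it follows that $\kappa_i^2/p_i\le nT_{\rm df}$. Since $Np_i\ge1$,
\[
V\le\frac1{n^2}\sum_{i=1}^n\frac{\kappa_i^2}{Np_i}\le\frac{T_{\rm df}}N.
\]
Together with $N\le T_{\rm df}$, this gives $N+NV^{1/10}\le2N^{9/10}T_{\rm df}^{1/10}$.\qed

\end{document}
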